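\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Benign Overfitting Survives Input Fusion:\\ Exact Task-Level Conditions and a Minimax Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that minimum-norm interpolation is benign for a task on each of several dependent inputs. Liu and Xia showed that it can fail on their fusion, and left open the conditions that prevent this. We show that regression can fail for only three reasons: one source swamps another, the learnable part of one source is correlated with the unlearnable part of another, or the fusion misses a signal that no single source sees. Excluding all three is sufficient for closure, and is necessary under a mild condition on the coupling. This holds for Gaussian inputs and for a class of non-Gaussian and kernel features. One label-free weighting of the sources is benign whenever any weighting is, even a learned one. For two sources with canonical correlations at most $\rho$, its limiting excess risk is at most $\rho^2$ times the signal variance. This constant is exactly minimax over all learners, for every pair of certified Gaussian marginals. Unlabeled pairs remove the loss if and only if their number dominates the ambient dimension. For Gaussian classification we characterize benignity for every signal and every spectrum, and obtain a necessary and sufficient closure condition.
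\end{abstract}

\section{Introduction}

A minimum-norm interpolator can fit noisy responses and still be consistent \cite{bllt}. For a single input the mechanism is well understood. Many weak directions absorb the noise and act as a ridge penalty on a few strong directions, in which the signal must lie \cite{tb}.

Liu and Xia \cite{lx} asked what happens when dependent inputs are concatenated while the response is held fixed. They proved that a spectral certificate for benignity passes from the marginal covariances to the joint covariance. They also built a task that is benign on each input and harmful on the pair. They named task-level closure and non-Gaussian inputs as open directions.

The difficulty is that fusion changes the target as well as the spectrum. The joint regression function is not the sum of the marginal ones, and it may use directions that neither marginal predictor uses. We therefore ask: \emph{for which inputs does every marginally benign task remain benign after fusion, and when this fails, how much must any learner lose?}

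The answers depend on how the correlation between sources is placed relative to their spectra. Strong directions may be correlated with strong ones, and weak directions with weak ones. The loss comes from correlation between a strong direction of one source and a weak direction of another. In the worst case, no other use of the same data reduces it.

\subsection{Related Work}

\paragraph{Benign overfitting in regression.}
Sharp bounds and risk formulas for one input appear in \cite{bllt,tb,cm}, and recent work treats other norms \cite{bs,alss}. The replacement of a diffuse spectral tail by a ridge penalty is standard, including for kernels \cite{mmm,mkdm}. Proposition~\ref{prop:limit} is a version of that argument, made uniform over source weights. These works take the target as given. They do not compare the targets that one response induces on different inputs.

\paragraph{Benign overfitting in classification.}
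Survival and contamination were introduced for one-sparse signals in \cite{mnsbhs}, and \cite{mkdm} gives sufficient conditions for structured features. The criterion in \cite{lx} is for one-sparse signals, and its necessity is proved under a regularity assumption. We remove both restrictions. Our proof uses the old idea that, under Gaussian design, a nonlinear link acts like a linear link with extra noise \cite{brillinger}.

\paragraph{Learning with multiple input sources.}
Weighted ridge penalties are optimized in proportional asymptotics in \cite{il,wx}, and multiple kernel learning fits source weights from labels \cite{blj}. The operator that links marginal and joint regression functions is that of the backfitting equations \cite{bht}. Inverting it with an unlabeled reference sample is common in genetics \cite{yang}. Our hard instance is a suppressor variable hidden in a random direction.

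\subsection{Overview of Results}

\paragraph{Three obstructions.}
Theorem~\ref{thm:closure} characterizes task-level closure in regression. It also shows that, for nondegenerate couplings, balanced fusion destroys benignity for some task exactly when it creates benignity for another.

\paragraph{An exact price.}
Theorem~\ref{thm:price} measures the worst loss by a canonical correlation between strong and weak directions. Theorem~\ref{thm:minimax} shows that the resulting bound $\rho^2$ is optimal among all learners, and finds how much unlabeled data removes it.

\paragraph{Classification.}
Theorem~\ref{thm:cls} is a criterion for every Gaussian signal and spectrum. Theorem~\ref{thm:clsclosure} shows that classification is closed exactly when regression is closed and the two kinds of benignity coincide on each source.

\subsection{Organization}
Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:reg} and~\ref{sec:cls} treat regression and classification, and Section~\ref{sec:minimax} treats arbitrary learners. All proofs are in the appendices.

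\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The number $m$ of sources is fixed. All other objects may depend on the sample size $n$, and limits are as $n\to\infty$. For random variables, $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2$. For operators, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm. For two subspaces, $\corr$ is the supremum of inner products between their unit vectors, and is zero if either is trivial.

\subsection{Sources and their coupling}
Source $j$ is a random vector $X_j\in\mathbb R^{d_j}$, $d_j>n$, with invertible second-moment matrix $\Sigma_j$. Let $H_j\subset L^2$ be the span of its coordinates, $P_j$ the projection onto $H_j$, and $H=\sum_jH_j$. Define the implicit ridge $\kappa_j>0$, an operator $T_j$ on $H$, and the variance scale $v_j$ by
\[
\tr\Sigma_j(\Sigma_j+\kappa_jI)^{-1}=n,\qquad
T_jg=\kappa_j^{-1}\E[gX_j]^\top X_j,\qquad
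v_j=\tfrac1n\tr T_j^2(I+T_j)^{-2}.
\]
On $H_j$, the operator $T_j$ has the eigenvalues of $\Sigma_j/\kappa_j$, and its eigenvectors are the standardized principal components. It vanishes on $H\ominus H_j$. The \emph{head} $G_j(M)$ is the span of the eigenvectors with eigenvalue above $M$. The \emph{tail} is $F_j(M)=H_j\ominus G_j(M)$.

Let $B:\bigoplus_jH_j\to H$ be the summation map, so that $B^*f=(P_jf)_j$. Then $R=B^*B$ is the second-moment matrix of the separately whitened sources. Put
\[
\rho(R)=\frac{\lambda_{\max}(R)-\lambda_{\min}(R)}{\lambda_{\max}(R)+\lambda_{\min}(R)} .
\]
For two sources this is the largest canonical correlation. The coupling is \emph{nondegenerate} if $\liminf\lambda_{\min}(R)>0$. More generally, it is \emph{separated} if $R$ is invertible and, for some fixed $a>0$, its eigenvalues below $a$ tend to zero uniformly. Separated couplings allow nearly identical sources.

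\subsection{Tasks and interpolators}
A \emph{task} is a sequence of responses $Y$ with $\sup_n\E Y^2<\infty$. Its joint target $f$ is the projection of $Y$ onto $H$. Its marginal targets are $P_jf$. No linearity or independence of the noise is assumed.

For $\theta$ in the probability simplex, let $\hat f_\theta\in H$ be the minimum-norm interpolator of $n$ independent samples, using the input $(\sqrt{\theta_j/\kappa_j}\,X_j)_j$. Up to an irrelevant common factor, this covers every rescaling of the sources. The vertices of the simplex give the marginal fits $\hat f_j$. Plain concatenation is $\theta_j\propto\kappa_j$. \emph{Balanced fusion} is $\bar\theta_j=1/m$. Write
\[
T_\theta=\sum_j\theta_jT_j,\qquad Q_\theta=(I+T_\theta)^{-1},\qquad Q_j=(I+T_j)^{-1}.
\]

\begin{definition}[Task-level closure]
A task is benign for source $j$ if $\|\hat f_j-P_jf\|^2\to0$ in probability. It is benign for $\theta$ if the excess risk $\|\hat f_\theta-f\|^2$ tends to zero in probability. The weights $\theta$ \emph{preserve} benignity if every task that is benign for all sources is benign for $\theta$.
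\end{definition}

The \emph{Gaussian model} is that of \cite{lx} with positive noise. The sources are jointly centered Gaussian, and the latent score is $L=f+\xi$. Here $f\in H$ has bounded norm, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent with $\sigma>0$ fixed. Regression interpolates $L$, and classification interpolates $\operatorname{sign}L$. Classification is benign if the excess $0$--$1$ risk, relative to the Bayes rule for the observed input, vanishes in probability.

\subsection{Diffuse sources}

\begin{definition}\label{def:diffuse}
The sources are \emph{diffuse} if the following hold for some $\delta=\delta_n\to0$.
\begin{enumerate}
\item Each $G_j(\delta)$ has dimension $o(n)$. The $n\times n$ Gram matrix $D_j$ of the remaining principal components of $X_j/\sqrt{n\kappa_j}$ satisfies $\|D_j-I\|\to0$ in probability.
\item The unit vectors $g$ of $G=\sum_jG_j(\delta)$ either have uniformly bounded sub-Gaussian norm, or satisfy $\|g\|_\infty^2=o(n/\log n)$ uniformly.
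\end{enumerate}
\end{definition}

For a nondegenerate coupling, each alternative in the second condition passes from the individual heads to $G$ by the triangle inequality. Diffuseness can then be checked from the marginal laws alone. In the Gaussian model it costs nothing.

\begin{proposition}\label{prop:gauss}
In the Gaussian model, if some regression task is benign for source $j$, then $v_j\to0$. If every $v_j\to0$, the sources are diffuse. Source $j$ satisfies the full-spectrum certificate of \cite{lx} if and only if $v_j\to0$ and $\|T_j\|\to\infty$.
\end{proposition}

We call a source \emph{certified} in the last case. The proof is in Appendix~\ref{app:gauss}.

\section{Task-Level Closure in Regression}\label{sec:reg}

Throughout this section the sources are diffuse.

\subsection{One weighting suffices}

\begin{proposition}\label{prop:limit}
For every task, $\sup_\theta\|\hat f_\theta-(I-Q_\theta)f\|\to0$ in probability. Moreover $\kappa_j\tr(\mathbf X_j\mathbf X_j^\top)^{-1}\to1$ in probability, where $\mathbf X_j$ is the design matrix of source $j$.
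\end{proposition}

Thus a task is benign for source $j$ exactly when $Q_jP_jf\to0$, and for deterministic $\theta$ exactly when $Q_\theta f\to0$. Balanced weights can be estimated from the training inputs without labels.

\begin{corollary}\label{cor:bal}
If a task is benign for some weights, possibly chosen using the labels, then it is benign for $\bar\theta$. If it is benign for all sources, then for all bounded coefficients $c_j$,
\[
\|\hat f_{\bar\theta}-f\|\le\Big\|f-\sum_jc_jP_jf\Big\|+o_\PP(1).
\]
\end{corollary}

\begin{remark}
Every local minimizer of $\sum_j|w_j|^q$, $q>0$, subject to interpolation is some $\hat f_\theta$. This follows from the Lagrange conditions on its nonzero blocks. So learned fusion of this kind, including multiple kernel learning, has no benign task that balanced fusion lacks. The proofs are in Appendix~\ref{app:limit}.
\end{remark}

\subsection{The three obstructions}

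For deterministic weights $\theta$, consider the following conditions.
\begin{description}
\item[(C1) No swamping.] If eigenvalues $t_n$ of $T_j$ tend to infinity along a subsequence, then so does $\theta_jt_n$.
\item[(C2) Heads are uncorrelated with tails.] For all $i\ne j$ and every fixed $M_0$,
\[
\lim_{M\to\infty}\limsup_n\corr\big(G_i(M),F_j(M_0)\big)=0.
\]
\item[(C3) Invisible signals are learned.] If $f\in H$ is bounded and $P_jf\to0$ for all $j$, then $Q_\theta f\to0$.
\end{description}
Balanced weights always satisfy (C1). Nondegenerate couplings always satisfy (C3).

\begin{theorem}[Task-level closure]\label{thm:closure}
\mbox{}
\begin{enumerate}
\item For every coupling, (C1)--(C3) imply that $\theta$ preserves benignity, and preservation implies (C3).
\item For a separated coupling, $\theta$ preserves benignity if and only if (C1)--(C3) hold.
\item For a nondegenerate coupling, the following are equivalent:
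\begin{enumerate}
\item condition (C2) holds;
\item every task benign for all sources is benign for $\bar\theta$;
\item every task benign for $\bar\theta$ is benign for all sources.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
The counterexample in \cite{lx} has a separated coupling and violates (C3), since both of its marginal targets vanish. Some hypothesis is needed in part 2: if $H_1=H_2=H$, balanced fusion preserves benignity whether or not (C2) holds. The proof is in Appendix~\ref{app:closure}. Its key step is that closure makes the learnable signals invariant under a self-adjoint operator, which forces the unlearnable signals to be invariant too.
\end{remark}

\subsection{The price of fusion}

Define the head--tail correlation
\[
\chi=\lim_{M_0\to\infty}\lim_{M\to\infty}\limsup_n\ \corr\Big(\sum_jG_j(M),\sum_jF_j(M_0)\Big).
\]
Let $\mathcal D$ be the supremum of $\limsup_n\|Q_{\bar\theta}f\|^2$ over tasks with $\|f\|\le1$ that are benign for all sources. By Proposition~\ref{prop:limit}, this is the worst limiting excess risk of balanced fusion. Call the spectra \emph{gapped} if, for every $M$, eventually no $T_j$ has an eigenvalue in $[1/M,M]$.

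\begin{theorem}[Worst-case loss]\label{thm:price}
For a nondegenerate coupling,
\[
\mathcal D\le\chi^2\le\limsup_n\rho(R)^2 .
\]
If the spectra are gapped, then $\mathcal D=\chi^2$, and no weights improve on $\bar\theta$ by more than $o_\PP(1)$ on any task.
\end{theorem}

\begin{remark}
Take two Gaussian sources with covariance $\operatorname{diag}(1,n^{-3}I_{n^3})$. Let their only dependence be a correlation $\rho$ between the spike of the first and one weak coordinate of the second. All three covariances are certified, yet $\mathcal D=\rho^2$. So task-level failure is not confined to the logarithmic gap used in \cite{lx}. The proof is in Appendix~\ref{app:price}.
\end{remark}

\subsection{Case study: kernels on dependent hypercubes}

Let $x_j$ be uniform on $\{\pm1\}^{p_j}$ with $p_1\le p_2$. Pair the coordinates of $x_1$ with the first $p_1$ coordinates of $x_2$. Give each pair correlation $\varrho\in(0,1)$, with no other dependence. Suppose $p_j^{\ell_j+c}\le n\le p_j^{\ell_j+1-c}$ for fixed $c>0$ and integers $\ell_1\ge\ell_2\ge1$. Let $X_j$ consist of the monomials in $x_j$ of degrees $q=1,\dots,\ell_1+1$, scaled by $\binom{p_j}{q}^{-1/2}$. These are the features of an inner-product kernel, and fusion adds the two kernels.

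The eigenvalues of $T_j$ have order $n/p_j^q$. So the spectra are gapped, and the head consists of the degrees up to $\ell_j$. Its unit vectors satisfy $\|g\|_\infty^2=O(p_j^{\ell_j})$, and the tail Gram matrices concentrate \cite{mmm}. Matching monomials have correlation $\varrho^q$, and all other pairs are orthogonal. Theorem~\ref{thm:price} gives
\[
\mathcal D=0\ \text{ if }\ell_1=\ell_2,\qquad \mathcal D=\varrho^{2(\ell_2+1)}\ \text{ if }\ell_1>\ell_2 .
\]
Closure holds exactly when the two kernels learn polynomials of the same degree.

\section{Task-Level Closure in Classification}\label{sec:cls}

\subsection{A criterion for every signal and spectrum}

Consider one Gaussian input of rank greater than $n$, with operator $T$, variance scale $v$, and target $f=\E[L\mid X]$. Put
\[
S=T(I+T)^{-1},\qquad b=f/\|f\|,\qquad s=\ip b{Sb},\qquad
\Delta=\frac{v+\|Sb-sb\|^2}{s^2},
\]
with $\Delta=0$ if $f=0$.

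\begin{theorem}[Classification criterion]\label{thm:cls}
Classification is benign if and only if $\|f\|\min\{\Delta,1\}\to0$. If $\liminf\|f\|>0$ and $v=o(\|Sb\|^2)$, the fitted score has direction $Sb/\|Sb\|+o_\PP(1)$.
\end{theorem}

\begin{remark}
The term $\|Sb-sb\|^2$ measures the distortion that arises when different parts of the signal survive at different rates. It vanishes for a one-sparse signal, leaving a ratio of contamination to survival as in \cite{lx}. The proof is in Appendix~\ref{app:cls}.
\end{remark}

\subsection{The closure law}

Say that source $j$ has a \emph{weak spike} if, along a subsequence, $T_j$ has a bounded eigenvalue $t_n$ with $t_n/\sqrt{v_j}\to\infty$. For a certified source, this happens exactly when some task is benign for classification but not for regression (Appendix~\ref{app:clsclosure}).

\begin{theorem}[Classification closure]\label{thm:clsclosure}
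Consider $m\ge2$ certified Gaussian sources with a nondegenerate coupling. Deterministic weights $\theta$ preserve benign classification if and only if (C1) and (C2) hold and no source has a weak spike.
\end{theorem}

\begin{remark}
The bound $\rho^2$ has no analogue here. Take independent sources, a weak spike $e'$ of the first with $t_n\to0$, and the top eigenvector $e$ of the second. For fixed $\eta>0$, the task $f=e'+\eta e$ is benign for classification on both. By Theorem~\ref{thm:cls}, balanced fusion predicts in the direction $e$. Its limiting error approaches chance as $\eta\downarrow0$.
\end{remark}

\section{A Minimax Law for Arbitrary Learners}\label{sec:minimax}

Fix two certified Gaussian marginals, $\rho\in(0,1)$, and $d=\max\{d_1,d_2\}$. A Gaussian regression problem is \emph{admissible} if it has these marginals, $\rho(R)\le\rho$, $\|f\|\le1$, and is benign for both sources. A learner knows $\Sigma_1,\Sigma_2,\rho,\sigma$. It sees $n$ labeled samples and $N$ further unlabeled pairs, and may output any measurable predictor.

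\begin{theorem}[Minimax law]\label{thm:minimax}
\mbox{}
\begin{enumerate}
\item Balanced fusion has excess risk at most $\rho^2+o_\PP(1)$ on every admissible problem.
\item If $N=o(d)$, then for every learner and every $\eta>0$, some admissible problem gives excess risk above $\rho^2-\eta$ with probability tending to one.
\item If $N=O(d)$, there is $c>0$ such that, for every learner, some admissible problem eventually gives excess risk above $c$ with probability at least $1/2$.
\item Suppose $N/d\to\infty$. Let $Z$ stack the standardized principal components of both sources, let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues of $T_1,T_2$, and let $\hat R$ be the unlabeled sample covariance of $Z$. Minimum-norm interpolation on $\Lambda^{1/2}\hat R^{-1}Z$ is benign on every admissible problem.
\end{enumerate}
\end{theorem}

\begin{remark}
Without abundant unlabeled data, an interpolator is minimax with the exact constant. Restoring closure needs no additional labels. It needs paired observations in numbers set by the ambient dimension, however small the effective ranks are. The proof is in Appendix~\ref{app:minimax}.
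\end{remark}

\section{Conclusion}

For balanced fusion with a nondegenerate coupling, benign regression composes exactly when heads and tails are uncorrelated across sources. Classification also requires the absence of weak spikes. The worst-case regression loss is $\rho^2$, and it is a limit of the data. Our results are asymptotic and keep the number of sources fixed. The necessity of (C1) and (C2) is proved only for separated couplings, and Sections~\ref{sec:cls} and~\ref{sec:minimax} are Gaussian. The exact minimax value when $N$ is proportional to $d$ remains open.

\appendix

\section{Gaussian Estimates}\label{app:gauss}

Consider one Gaussian input in standardized principal coordinates. Then $T=\operatorname{diag}(t_i)$, and $s_i=t_i/(1+t_i)$ satisfies $\sum s_i=n$ and $\sum s_i^2=nv$. Let $\mathbf Z$ be the standard Gaussian design, with columns $z_i$, and let $K=\mathbf ZT\mathbf Z^\top/n$. The fit to labels $y$ is
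\[
g(\mathbf Z,y)=T\mathbf Z^\top K^{-1}y/n .
\]
For a unit vector $b$ and an independent $\varepsilon\sim\mathcal N(0,I_n)$, put
\[
h=g(\mathbf Z,\mathbf Zb),\qquad \omega=g(\mathbf Z,\varepsilon),\qquad \hat v=\E[|\omega|^2\mid\mathbf Z].
\]
By Paley--Zygmund, every centered Gaussian vector $\gamma$ satisfies
\begin{equation}\label{eq:pz}
\PP\big(|\gamma|^2\ge\tfrac12\E|\gamma|^2\big)\ge\tfrac1{12}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $v^{1/4}\le\delta\to0$. Then $\#\{i:t_i>\delta\}=o(n)$ and $\sum_{t_i\le\delta}t_i=(1+o(1))n$. The matrix $D=n^{-1}\sum_{t_i\le\delta}t_iz_iz_i^\top$ satisfies $\|D-I\|=o_\PP(1)$.
\end{lemma}

\begin{proof}
The count is at most $4nv/\delta^2=o(n)$. So the remaining $s_i$ sum to $n-o(n)$, and for them $s_i\le t_i\le(1+\delta)s_i$. Bernstein's inequality on a net of the unit sphere gives $\|D-\E D\|\le C[(n^{-1}\sum_{t_i\le\delta}t_i^2)^{1/2}+\delta]=O(\sqrt\delta)$ with probability at least $1-2e^{-n}$.
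\end{proof}

For a fixed $\beta>1$, let $k^*$ be the least $k$ with $\mu_k:=\sum_{i>k}t_i\ge\beta nt_{k+1}>0$. Set
\[
v^*=\frac{k^*}n+\frac{n\sum_{i>k^*}t_i^2}{\mu_{k^*}^2},
\]
with $v^*=\infty$ if there is no such $k$. The certificate of \cite{lx} says that $v^*\to0$ and $\tr T/\|T\|=o(n)$. By \cite[Lemmas 16 and 17]{bllt}, with probability tending to one,
\begin{equation}\label{eq:bllt}
\hat v\ge c\min\{1,v^*\}.
\end{equation}

\begin{lemma}\label{lem:fit}
There is a constant $c>0$ for which the following hold.
\begin{enumerate}
\item $\hat v\ge cv$ with probability tending to one.
\item If $v\to0$, then $\hat v=O_\PP(v)$ and $h=Sb+o_\PP(|Sb|)+O_\PP(\sqrt v)$.
\item $\PP(b^\top h\le1)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $k^*$ is finite, then $n\ge\mu_{k^*}/(1+t_{k^*+1})$ gives $\mu_{k^*}\le n+\mu_{k^*}/\beta$. Thus $\mu_{k^*}=O(n)$, and $v\le k^*/n+n^{-1}\sum_{i>k^*}t_i^2\le Cv^*$. Also $v\le1$. Apply \eqref{eq:bllt}.

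(2) Use Lemma~\ref{lem:tail} with $\delta=v^{1/4}$. For $\eta>0$, Chebyshev's inequality gives
\[
\sum_{t_i\le\delta}\PP\big(t_i(|z_i|^2/n-1)>\eta\big)=O(\delta/\eta^2).
\]
So $\max_{t_i\le\delta}t_i|z_i|^2/n=o_\PP(1)$. Uniformly in $i$, the matrix $K_i=K-t_iz_iz_i^\top/n$ is therefore $I+o_\PP(1)$ plus a positive semidefinite matrix of rank $o(n)$. Hence, for some $\epsilon_n\to0$, with probability tending to one all the events
\[
E_i=\{K_i\succeq I/2,\ |n^{-1}\tr K_i^{-1}-1|\le\epsilon_n\}
\]
hold. Each $E_i$ is independent of $z_i$.

Given $K_i$, on $E_i$, the variable $q_i=z_i^\top K_i^{-1}z_i/n$ has mean within $\epsilon_n$ of one and variance at most $8/n$. Only $o(n)$ indices have $t_i>\delta$, so with probability tending to one they all have $q_i\ge1/2$. Then $c_i:=t_i/(1+t_iq_i)\le2s_i$ for every $i$. The Sherman--Morrison formula gives
\[
h_i=c_iq_ib_i+c_i\,\frac{z_i^\top K_i^{-1}(\mathbf Zb-b_iz_i)}n,\qquad
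\hat v=\sum_ic_i^2\,\frac{|K_i^{-1}z_i|^2}{n^2}.
\]
Here $|c_iq_i-s_i|=c_i|q_i-1|/(1+t_i)\le2s_i|q_i-1|$. On $E_i$, the first fraction has second moment at most $4/n$, and the second has mean at most $4/n$. Sum over $i$ and apply Markov's inequality.

(3) Write $h=\Xi b$. The matrix $\Xi$ is $T^{1/2}\Pi T^{-1/2}$ for an orthogonal projection $\Pi$, so its diagonal lies in $[0,1]$. Multiplying the columns of $\mathbf Z$ by independent signs $\epsilon_i$ preserves its law. It turns $b^\top h$ into $\sum_ib_i^2\Xi_{ii}+W$, where $W=\sum_{i\ne l}\epsilon_i\epsilon_lb_ib_l\Xi_{il}$. Given $\mathbf Z$, the variable $W$ is centered, and Bonami's inequality gives $\E W^4\le81(\E W^2)^2$. By H\"older, $\E W_-=\E|W|/2\ge(\E W^2)^{1/2}/18$. Cauchy--Schwarz yields $\PP(W\le0)\ge18^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The regression error is $x+\tau\omega$, where $x$ depends only on $\mathbf Z$ and $\tau\ge\sigma$. One of the vectors $x\pm\tau\omega$ has norm at least $\tau|\omega|$. By symmetry, \eqref{eq:pz} and Lemma~\ref{lem:fit}(1), benignity forces $v\to0$.

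Diffuseness follows from Lemma~\ref{lem:tail} with $\delta=\max_jv_j^{1/4}$, since all elements of $G$ are Gaussian.

We showed that $v\le Cv^*$. Conversely, $v\to0$ implies $v^*\to0$ by Lemma~\ref{lem:fit}(2) and \eqref{eq:bllt}. In that case $n\le\tr T\le o(n)\|T\|+2n$. So $\tr T/\|T\|=o(n)$ exactly when $\|T\|\to\infty$.
\end{proof}

\begin{lemma}\label{lem:scale}
Suppose a covariance has the nonzero spectrum of $C'+C''$, where $C',C''\succeq0$, $\operatorname{rank}C'=o(n)$, $\|C''\|\to0$, and $\tr C''=\tau n$ with $\tau\asymp1$. Then its implicit ridge is $\tau+o(1)$, and its variance scale tends to zero.
\end{lemma}

\begin{proof}
Let $\phi(t)=t/(t+\kappa)$ with $\kappa\asymp1$. Then $\tr\phi(C'')=(1+o(1))\tau n/\kappa$ and $\tr\phi(C'')^2=o(n)$. By interlacing, adding $C'$ changes each trace by at most its rank.
\end{proof}

In particular, if every $v_j\to0$, each weighted fusion has implicit ridge $1+o(1)$ and vanishing variance scale. Its operator $S$ is $I-Q_\theta+o(1)$ in norm.

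\section{Proofs for the Regression Results}

\subsection{The uniform limit}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let the vector $\psi$ list an orthonormal basis of $G$, and let $\Psi$ be its sample matrix. Identify $G$ with coordinates in this basis, and let $f_G=\E[\psi Y]$. We claim that
\begin{equation}\label{eq:emp}
\|\Psi^\top\Psi/n-I\|=o_\PP(1),\qquad |\Psi^\top y/n-f_G|=o_\PP(1).
\end{equation}
The first statement is the covariance estimate for sub-Gaussian or bounded isotropic rows \cite[Theorems 5.39 and 5.41]{ver}.

For the second, in the bounded case the mean square is at most $\sup|\psi|^2\,\E Y^2/n\to0$. In the sub-Gaussian case, choose $\eta\to0$ with $\eta n\gg\dim G+\log n$. A net argument gives $p:=\PP(|\psi|^2>\eta n)=o(1/n)$. Truncating on this event changes no sample with probability tending to one. The truncated average has total variance at most $\eta\E Y^2$ and bias at most $C\|Y\|p^{1/4}$. This proves \eqref{eq:emp}.

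Let $T'=\sum_j\theta_jT_j\mathbf 1\{T_j>\delta\}$ and $D=\sum_j\theta_jD_j$. The normalized fused Gram matrix is $K=\Psi T'\Psi^\top/n+D$. All the estimates below are uniform in $\theta$. Since $K\succeq D$, the vector $\alpha=K^{-1}y$ has $|\alpha|=O_\PP(\sqrt n)$. The tail of source $j$ contributes to $\hat f_\theta$ a function of squared norm at most $\delta\alpha^\top D_j\alpha/n=o_\PP(1)$.

The heads contribute $g=T'r$, where $r=\Psi^\top\alpha/n$. Interpolation reads $\Psi g+D\alpha=y$, so $|g|=O_\PP(1)$. Multiplying this equation by $\Psi^\top/n$ and using \eqref{eq:emp} gives $g+r=f_G+o_\PP(1)$. Thus $g=T'(I+T')^{-1}f+o_\PP(1)$. Finally, $\|T_\theta-T'\|\le\delta$, so their resolvents differ by at most $\delta$.

At a vertex of the simplex, $K$ is $D_j$ plus a positive semidefinite matrix of rank $o(n)$. Hence $\tr K^{-1}/n\to1$ in probability, which is the second assertion.
\end{proof}

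\begin{proof}[Proof of Corollary~\ref{cor:bal}]
For every $\theta$ we have $T_\theta\preceq mT_{\bar\theta}$. Therefore
\[
\|Q_{\bar\theta}g\|^2\le\ip g{Q_{\bar\theta}g}\le m\ip g{Q_\theta g}.
\]
Taking $g=f$ and using the uniform limit proves the first claim. Taking $g=P_jf$ at the $j$th vertex gives $Q_{\bar\theta}P_jf\to0$. The second claim follows because $Q_{\bar\theta}$ is a contraction.
\end{proof}

\subsection{The closure theorem}\label{app:closure}

Heads have no sharp boundary at finite $n$, so we pass to a limit space. Fix a free ultrafilter on the sample sizes. Bounded sequences in $H$, modulo those whose norm tends to zero along the ultrafilter, form a Hilbert space, the \emph{ultraproduct}. Bounded operator sequences act on it, and we keep the same symbols.

An implication between vanishing errors holds for all tasks if and only if it holds along every ultrafilter. Indeed, a violation along an ultrafilter gives one along a subsequence, and we may set $f=0$ elsewhere. Conversely, every subsequence belongs to some free ultrafilter.

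In the ultraproduct, put
\[
V_j=\ker Q_j,\qquad U_j=H_j\ominus V_j,\qquad V_j^\theta=\ker(I+\theta_jT_j)^{-1}\subset V_j .
\]
The squared norm of $g$ outside $G_j(M)$ is at most $(1+M)\ip g{Q_jg}$. So $V_j$ consists of the classes represented in $G_j(M_n)$ for some $M_n\to\infty$ along the ultrafilter. The classes represented in $F_j(M_0)$ for some fixed $M_0$ are dense in $U_j$, because their orthogonal complement in $H_j$ is $V_j$. The marginally benign targets form the subspace
\[
W=\{f:P_jf\in V_j\text{ for all }j\}=\Big(\sum_jU_j\Big)^\perp .
\]
Preservation means that $W\subset\ker Q_\theta$ for every ultrafilter. Likewise, the three conditions mean
\[
\text{(C1) } V_j^\theta=V_j,\qquad
\text{(C2) } V_i\perp U_j\text{ for all }i,j,\qquad
\text{(C3) } \bigcap_j\ker P_j\subset\ker Q_\theta .
\]

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
\textbf{Part 1.} Since $\bigcap_j\ker P_j\subset W$, preservation implies (C3). Now assume all three conditions. By (C2), each $V_j$ lies in $W$. By (C1) and $Q_\theta\preceq(I+\theta_jT_j)^{-1}$, it lies in $\ker Q_\theta$.

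Given $f\in W$, subtract its projection onto the closed span of the $V_j$. The remainder $f'$ is in $W$ and is orthogonal to each $V_j$. Hence $\|P_jf'\|^2=\ip{f'}{P_jf'}=0$. By (C3), $Q_\theta f'=0$, and so $Q_\theta f=0$.

\textbf{Part 2.} Assume preservation. Work first at finite $n$. Let $\Lambda=\bigoplus_j\theta_jT_j|_{H_j}$, so that $T_\theta=B\Lambda B^*$. Since $B$ is invertible,
\begin{equation}\label{eq:res}
B^*Q_\theta B=(R^{-1}+\Lambda)^{-1}.
\end{equation}
Let $E$ be the spectral projection of $R$ below $a$, and let $B=OR^{1/2}$ be the polar decomposition. For unit vectors $x$ in the range of $E$, we have $B^*Ox=R^{1/2}x\to0$. Thus (C3) gives
\[
\|E(I+R^{1/2}\Lambda R^{1/2})^{-1}E\|=\|EO^*Q_\theta OE\|\to0.
\]
Once this norm is at most $1/2$, we have $2E\preceq I+R^{1/2}\Lambda R^{1/2}$. Equivalently, $I\preceq2(I-E)+R^{1/2}\Lambda R^{1/2}$. Conjugating by $R^{-1/2}$ gives $R^{-1}\preceq(2/a)I+\Lambda$. Also $R^{-1}\succeq I/m$. So \eqref{eq:res} lies between two constant multiples of $(I+\Lambda)^{-1}$.

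Pass to the ultraproduct, and put $V=\bigoplus_jV_j$ and $V^\theta=\bigoplus_jV_j^\theta$. We have shown that
\begin{equation}\label{eq:ker}
Bg\in\ker Q_\theta\iff g\in V^\theta .
\end{equation}
Here $BE=0$, so the range of $E$ lies in $V^\theta\subset V$. The operator $R'=R+E$ is self-adjoint with a bounded inverse.

Let $u\in V$ and $g=R'^{-1}u$. Then $B^*Bg=u-Eg\in V$, which says that $Bg\in W$. By preservation and \eqref{eq:ker}, $g\in V^\theta$. Therefore
\[
R'^{-1}V\subset V^\theta\subset V .
\]
A self-adjoint operator that leaves the closed subspace $V$ invariant also leaves $V^\perp$ invariant. As $R'^{-1}$ is onto, $R'^{-1}V=V$. It follows that $V^\theta=V$, which is (C1). It also follows that $RV=(R'-E)V\subset V$. This says that $P_jV_i\subset V_j$ for all $i,j$, which is (C2).

\textbf{Part 3.} Statements (a) and (b) are equivalent by part 2. For a nondegenerate coupling, \eqref{eq:res} gives \eqref{eq:ker} directly, so $\ker Q_{\bar\theta}=BV$. Statement (c) says that $BV\subset W$. This is $RV\subset V$, which is (C2).
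\end{proof}

\subsection{The worst-case loss}\label{app:price}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $U=\bigoplus_jU_j$. By nondegeneracy, $BV$ and $BU$ are complementary closed subspaces, and $W=(BU)^\perp$. Let $c=\corr(BV,BU)$.

If both subspaces are nonzero, the projection onto $BV$ along $BU$ has norm $(1-c^2)^{-1/2}$. Its adjoint has the same norm and projects onto $(BU)^\perp$ along $(BV)^\perp$. Hence
\[
\sup_{f\in W,\ \|f\|\le1}\operatorname{dist}(f,BV)=\corr\big((BU)^\perp,(BV)^\perp\big)=c .
\]
This also holds, with $c=0$, if either subspace is zero. The contraction $Q_{\bar\theta}$ vanishes on $BV$, so $\|Q_{\bar\theta}f\|\le c\|f\|$ on $W$.

The descriptions of $V_j$ and $U_j$ give $c\le\chi$. Conversely, for $0<\chi'<\chi$ there are $M_0$, a subsequence, and $M_n\to\infty$ along which the correlation defining $\chi$ exceeds $\chi'$. The components of the witnessing unit vectors are bounded by nondegeneracy. An ultrafilter containing the subsequence therefore has $c\ge\chi'$. So $\chi$ is the supremum of $c$ over ultrafilters, and $\mathcal D\le\chi^2$.

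Wielandt's inequality \cite{hj} states that $|\ip g{Rh}|\le\rho(R)\|Bg\|\|Bh\|$ whenever $g\perp h$. Heads and tails are orthogonal in $\bigoplus_jH_j$ when $M\ge M_0$. Thus $\chi\le\limsup\rho(R)$.

Suppose the spectra are gapped, and let $G'=\sum_jG_j(1)$. Up to $o(1)$ in norm, every $T_\theta$ is supported on $G'$. By nondegeneracy, the head part of $T_{\bar\theta}$ has smallest eigenvalue on $G'$ tending to infinity. So $I-Q_{\bar\theta}$ is the projection onto $G'$ up to $o(1)$. In the ultraproduct this is the projection onto $BV$, which gives $\mathcal D=\chi^2$. Every $\hat f_\theta$ lies within $o_\PP(1)$ of $G'$, so none does better.
\end{proof}

\section{Proofs for the Classification Results}

\subsection{The criterion}\label{app:cls}

\begin{proof}[Proof of Theorem~\ref{thm:cls}]
Let $\nu=\|f\|/\|L\|$, and let $\varphi$ be the angle between the fit and $b$. The excess risk is $\pi^{-1}[\arccos(\nu\cos\varphi)-\arccos\nu]$. It vanishes exactly when $\nu(1-\cos\varphi)$ does. By passing to subsequences, we may assume that $\nu$ is bounded below. We must show that $\varphi\to0$ in probability exactly when $\Delta\to0$.

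\textbf{Step 1: reduction to Gaussian noise.}
Let $z=\mathbf Zb$. Write the label vector as $y=az+y_\perp$ with $y_\perp\perp z$. Let $\varepsilon_\perp$ be the part of $\varepsilon$ orthogonal to $z$, and put
\[
y'=az+c\,\varepsilon_\perp,\qquad c=|y_\perp|/|\varepsilon_\perp|.
\]
Some orthogonal matrix $O$, depending only on $(z,y,\varepsilon)$, fixes $z$ and sends $y$ to $y'$. The matrix $\mathbf Z-zb^\top$ is independent of $(z,y,\varepsilon)$, and its law is invariant under left rotations. So $g(\mathbf Z,y')=g(O^\top\mathbf Z,y)$ has the law of $g(\mathbf Z,y)$.

Now $y'=c(\lambda z+\varepsilon)$ with $\lambda=a/c-\varepsilon^\top z/|z|^2$. By the law of large numbers, $a=\nu\sqrt{2/\pi}+o_\PP(1)$ and $c^2=1-2\nu^2/\pi+o_\PP(1)$. Thus the fitted direction has the law of the direction of $x=\lambda h+\omega$, where $\lambda$ lies between two positive constants with probability tending to one. Replacing $\varepsilon$ by $-\varepsilon$ gives a second vector $x'=\lambda'h-\omega$ with the same properties.

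\textbf{Step 2: the case $v=o(|Sb|^2)$.}
Here $v\to0$, and Lemma~\ref{lem:fit}(2) gives $x=\lambda Sb+o_\PP(|Sb|)$. This proves the statement about the direction. Benignity is then equivalent to $s/|Sb|\to1$. Since $1+\Delta=(v+|Sb|^2)/s^2$, it is equivalent to $\Delta\to0$.

\textbf{Step 3: the case $v\ge c_0|Sb|^2$ along a subsequence.}
Then $\Delta\ge c_0$, and we must exclude benignity. Pass to a further subsequence on which $v\to0$ or $v$ is bounded below. Use parts (1) and (2) of Lemma~\ref{lem:fit} in the first case, and parts (1) and (3) in the second. In both cases, for some constant $C$, the event $A=\{b^\top h\le C\sqrt{\hat v}\}$ has probability bounded below. It depends only on $\mathbf Z$.

Suppose classification is benign. Then $x$ and $x'$ both make an angle $o_\PP(1)$ with $b$. On $A$, outside an event of vanishing probability, their components along $b$ are positive and sum to at most $C'\sqrt{\hat v}$. Their orthogonal components are then $o_\PP(\sqrt{\hat v})$. Since $\omega=(\lambda'x-\lambda x')/(\lambda+\lambda')$, on $A$ we get
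\begin{equation}\label{eq:cone}
|b^\top\omega|\le C'\sqrt{\hat v},\qquad |\omega-bb^\top\omega|^2<\hat v/4,
\end{equation}
again outside an event of vanishing probability.

Given $\mathbf Z$, however, $\omega$ is centered Gaussian with total variance $\hat v$. If $b^\top\omega$ carries at least half of it, the first inequality in \eqref{eq:cone} fails with probability bounded below. Otherwise the second does, by \eqref{eq:pz}. This is a contradiction.
\end{proof}

\subsection{The closure law}\label{app:clsclosure}

Consider one certified source. If a task is benign for regression, then $s\to1$ along any subsequence with $\|f\|$ bounded below. So it is benign for classification.

Conversely, suppose a task is benign only for classification. Along a subsequence, $\Delta\to0$ while $s$ is bounded away from one. Since $\|Sb-sb\|=o(s)$, the operator $S$ has an eigenvalue $(1+o(1))s$, and $s/\sqrt v\to\infty$. This gives a weak spike. Finally, the eigenvector of a weak spike has $\Delta\to0$ and is not benign for regression.

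\begin{proof}[Proof of Theorem~\ref{thm:clsclosure}]
Assume the stated conditions. Every task that is marginally benign for classification is then marginally benign for regression. Theorem~\ref{thm:closure} gives $Q_\theta f\to0$. By Lemma~\ref{lem:scale} and Theorem~\ref{thm:cls}, fused classification is benign.

Conversely, assume preservation and fix an ultrafilter. By the same two results, a nonzero target that is benign for fused classification is an eigenvector of $Q_\theta$ in the ultraproduct. So it either belongs to $\ker Q_\theta$ or is orthogonal to it.

Choose $j$ with $\lim\theta_j>0$, and let $e$ be the top unit eigenvector of $T_j$. Then $e\in V_j\cap\ker Q_\theta$. For $u\in V$, the target $f=BR^{-1}u$ has marginal targets $u_i\in V_i$, and $\ip fe=\ip{u_j}e$. Hence $f\in\ker Q_\theta$ whenever $\ip{u_j}e\ne0$. Such vectors $u$ span $V$, so $W=BR^{-1}V\subset\ker Q_\theta$. Regression is therefore preserved. By Theorem~\ref{thm:closure} and its proof, (C1) and (C2) hold, $\ker Q_\theta=BV$, and $RV=V$.

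Suppose source $i$ has a weak spike with unit eigenvector $e'$, and take an ultrafilter containing its subsequence. Let $e$ be the top unit eigenvector of another source. Let $u$ have these two components and no others. The target $f=BR^{-1}u$ is marginally benign for classification. It has inner product one with $e\in\ker Q_\theta$, so $f\in BV$. Then $u\in RV=V$, which contradicts $e'\in U_i$.
\end{proof}

\section{Proof of the Minimax Law}\label{app:minimax}

Part 1 follows from Propositions~\ref{prop:gauss} and~\ref{prop:limit} and Theorem~\ref{thm:price}.

\subsection{Lower bounds}

Assume $d=d_2$. Cauchy--Schwarz gives $v_2\ge n/d$, so $n=o(d)$. Let $A$ be the top standardized principal component of source 1, and let $Z_2$ be the whitened second source. For a unit vector $u\in\mathbb R^d$, define a law $\PP_u$ by
\[
A=\rho\,u^\top Z_2+\sqrt{1-\rho^2}\,f_u,\qquad Y=f_u+\xi .
\]
Here $f_u$, $Z_2$ and the other standardized components of source 1 are independent standard Gaussians. Then $P_1f_u=\sqrt{1-\rho^2}A$ and $P_2f_u=0$. Since $\|T_1\|\to\infty$, every choice of $u$ is admissible.

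Draw $u$ uniformly from the sphere. Let $\PP_0$ be the product of the marginal laws of $X_1$, $X_2$ and $Y$. The divergence of $\PP_u$ from $\PP_0$ involves only the nondegenerate Gaussian triple $(A,u^\top Z_2,Y)$, so it depends only on $\rho$ and $\sigma$. The mutual information between $u$ and the data is thus at most $C(n+N)$.

Call $u$ \emph{$t$-good} for a predictor $F$ if $\E_u(F-f_u)^2\le t$. Let $p_t$ be the supremum, over fixed predictors, of the measure of the $t$-good set. Fano's inequality bounds the average probability that a learner attains excess risk at most $t$ by
\begin{equation}\label{eq:fano}
\frac{C(n+N)+\log2}{\log(1/p_t)} .
\end{equation}
We also use that a double cap $\{u:|u^\top w|>\gamma\}$, $|w|=1$, has measure at most $(1-\gamma^2)^{(d-1)/2}$.

\textbf{Part 2.}
Let $u_1,\dots,u_k$ have pairwise inner products at most $\gamma$ in absolute value, and put $\zeta_i=u_i^\top Z_2$. On the inputs, $\ell_i=d\PP_{u_i}/d\PP_0$ and $r_i=f_{u_i}-\sqrt{1-\rho^2}A$ are fixed functions of $(A,\zeta_i)$. They satisfy
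\[
\E_0[\ell_i\mid A]=1,\qquad \E_0[\ell_ir_i\mid A]=0,\qquad \E_0[\ell_ir_i^2\mid A]=\rho^2 .
\]
Write a bar for the average over $i$. Pointwise minimization shows that every predictor satisfies
\begin{equation}\label{eq:avg}
\frac1k\sum_i\E_{u_i}(F-f_{u_i})^2\ge\rho^2-\E_0\big[(\overline{\ell r})^2/\overline\ell\,\big].
\end{equation}
Under $\PP_0$, the $\zeta_i$ are independent of $A$. By the Hermite expansion, functions of two different $\zeta_i$ have correlation at most $\gamma$. So for bounded $\phi$, the average of $\phi(A,\zeta_i)$ has conditional variance at most $(k^{-1}+\gamma)\|\phi\|_\infty^2$ given $A$.

By truncation, $\overline\ell\to1$, $\overline{\ell r}\to0$ and $\overline{\ell r^2}\to\rho^2$ in $L^1$ as $k\to\infty$ and $\gamma\to0$, uniformly in $d$. The ratio in \eqref{eq:avg} tends to zero in probability and is at most $\overline{\ell r^2}$. Its expectation therefore tends to zero.

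Given $\eta$, fix $k$ and $\gamma>0$ so that this expectation is below $\eta$. Then no $(\rho^2-\eta)$-good set contains $k$ such vectors. Taking a maximal family, we cover it by fewer than $k$ double caps. Hence $\log(1/p_{\rho^2-\eta})\gtrsim d$, and \eqref{eq:fano} tends to zero. For each $n$, choose a vector $u$ whose success probability is at most the average.

\textbf{Part 3.}
For two vectors $u,u'$, the excess risks of any predictor sum to at least
\[
\tfrac12\E_0\big[\min\{\ell_u,\ell_{u'}\}(f_u-f_{u'})^2\big].
\]
This depends only on $u^\top u'$. It is lower semicontinuous by Fatou's lemma and positive when $u^\top u'<1$. So for each $\gamma\in(0,1)$ there is $c>0$ such that any two $c$-good vectors have inner product above $\gamma$. Then $p_c\le(1-\gamma^2)^{(d-1)/2}$. If $N=O(d)$, a fixed $\gamma$ close to one makes \eqref{eq:fano} at most $1/2$. \qed

\subsection{Closure from unlabeled pairs}

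If $N/d\to\infty$, then $\|\hat R-R\|\to0$ in probability \cite[Theorem 5.39]{ver}. The unlabeled sample is independent of the training data. So it suffices to treat deterministic $\hat R$ with $\|\hat R-R\|\to0$.

Define $\tilde Bc=c^\top\hat R^{-1}Z\in H$. Then $\tilde R=\tilde B^*\tilde B=\hat R^{-1}R\hat R^{-1}$ has eigenvalues bounded above and away from zero. The transformed input is Gaussian and spans $H$. Its operator before normalization is $\tilde B\Lambda\tilde B^*$. Split $\Lambda$ into head and tail by Lemma~\ref{lem:tail}. Lemma~\ref{lem:scale} shows that the new input has implicit ridge $\tilde\kappa\asymp1$ and vanishing variance scale. It is therefore diffuse.

Write $f=g^\top Z=\tilde B\hat Rg$, where $g$ is bounded. The vector $u=Rg$ lists the coordinates of the two marginal targets. Marginal benignity gives $u^\top(I+\Lambda)^{-1}u\to0$, and $\hat Rg=u+o(1)$. As in \eqref{eq:res},
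\[
\ip f{(I+\tilde B\Lambda\tilde B^*/\tilde\kappa)^{-1}f}
=(\hat Rg)^\top(\tilde R^{-1}+\Lambda/\tilde\kappa)^{-1}\hat Rg
\le C(\hat Rg)^\top(I+\Lambda)^{-1}\hat Rg\to0 .
\]
Proposition~\ref{prop:limit}, applied to this single input, proves part 4. \qed

\end{document}
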